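# Entropy Calibration from Every Prefix without Raising the Log Loss at Any Position

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is entropy calibrated when the entropy of its generations equals its log loss on human text. Future entropy scaling achieves this without raising the log loss, but it assumes an estimator for the future entropy of the adjusted model. We give an algorithm that needs no such estimator. It uses next-token queries, polynomially many human documents, and one spare token that human text never contains. It outputs a single model that is calibrated *from every prefix length* and whose log loss is no larger than the original's *at any position*. For each fixed per-token tolerance, fitting and evaluation take polynomial time. When entropy and loss per token stay a constant fraction away from their extremes, the total error over $T$ tokens can be reduced to $O(\log(T|V|))$ in time $n^{O(\log\log n)}$, where $V$ is the vocabulary and $n$ is the problem size. We also prove that without a spare token, these guarantees require exponentially many queries.

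## 1 Introduction

The entropy of a language model tends to drift as the model conditions on its own output. Braverman et al. (2020) proposed correcting the drift by matching the entropy of generations to the log loss on human text. Their correction normalizes over all responses and is therefore intractable.

The manuscript *On the Entropy Calibration of Language Models* (Anonymous) replaces it with future entropy scaling, which reweights each token by the entropy of its continuations. The main result there (Theorem 5.1, proved as Theorem A.1) assumes that the future entropy of the *adjusted* model can be estimated within $\delta$ at every prefix. It concludes that the calibration error over $T$ tokens is at most $2T\delta$ and that the total log loss does not increase. Cao et al. (2025) obtain the same conclusion by assuming a regression procedure that learns this future entropy. Neither work constructs the estimator. Each adjusted probability depends on the adjusted model at all later steps, so direct evaluation takes exponential time.

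Under its assumption, the proof of that theorem gives more than its statement. It preserves the loss at each position separately, and it calibrates continuations of human prefixes of every length. These properties rule out corrections that move loss between positions or that act only on the first token. We obtain both without the assumption.

**No future entropy estimator is needed.** For every fixed $\varepsilon>0$, we construct in polynomial time a model $\tilde p$ with the following properties (Theorem 5.1):

(a) At every position, its log loss is at most that of the base model. With high probability this holds exactly for the population loss, although the algorithm sees a finite sample.

(b) For every $s$, its entropy after $s$ human tokens matches its loss on the remaining $T-s$ tokens, up to $(\varepsilon(T-s)+2)\log|V|+O_\varepsilon(\log T)$.

The construction has two main ideas. First, we reweight tokens by $(e^u-1)/u$ rather than by an exponential. This turns the recursion for future entropy into a monotone one, up to a small correction. Second, we calibrate against an upper and a lower bound for that recursion, each of which satisfies it as an exact inequality. Approximation errors then have the sign that protects the log loss. As a result, the depth of nested simulation does not grow with $T$.

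**The spare token is necessary.** Our model may emit a token that never occurs in human text. If this is forbidden, then guarantee (a), together with constant per-token calibration error at $s=0$, requires $2^{\Omega(T)}$ queries (Proposition 4.1).

## 2 Related Work

**Entropy calibration.** The closest results are those of Anonymous and Cao et al. (2025). We take from them the use of future entropy and the plan of fitting one position at a time, starting from the last. That plan also underlies policy search by dynamic programming (Bagnell et al., 2003).

**Lookahead methods.** Braverman et al. (2020) give a tractable correction with a one-step guarantee. Ahmed & Singh (2026) tilt by the base model's $k$-step lookahead entropy, and Uffenheimer & Weinstein (2026) accelerate next-token tilts by rejection sampling. These methods match a fixed statistic when one token is sampled after a human prefix. As Uffenheimer & Weinstein note, this is weaker than calibrating the entropy of a whole generation.

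**Planning by simulation.** Our recursion is a nested form of the exponential criterion of Howard & Matheson (1972). The subroutine that approximates it draws on several known ideas. It is a Newton iteration, as policy iteration is (Puterman & Brumelle, 1979). Grill et al. (2019) linearize a smooth Bellman operator around a coarse estimate and sample from the linearization. Goldberg & Chen (2018) solve optimal stopping by nested simulation whose depth depends only on the accuracy. Fixing one random seed for all inputs follows Adleman (1978). We prove everything we need about the subroutine.

## 3 Preliminaries

Let $V$ be a vocabulary with $|V|\ge2$, and put $\ell=\log|V|$. A human document consists of a prompt $X$ and a response $Y\in V^T$ drawn from $p^*(\cdot\mid X)$. A *prefix of length $t$* is a prompt followed by $t$ tokens of $V$. We write $Z_t=(X,Y_{\le t})$ for the human prefix. For a model $p$, define

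$$\mathcal L_t(p)=\mathbb E[-\log p(Y_t\mid Z_{t-1})],\qquad \mathcal L_{>s}(p)=\sum_{t>s}\mathcal L_t(p).$$

Let $H_p(z)$ be the entropy of the continuation that $p$ generates from $z$. The calibration error from prefix length $s$ is

$$\mathrm{EntCE}_s(p)=\mathcal L_{>s}(p)-\mathbb E[H_p(Z_s)].$$

The usual definition is the case $s=0$. We use three conventions.

(a) **Access.** A query to the base model $\hat p$ returns its next-token distribution. Its loss is finite and its nonzero next-token probabilities are at least $e^{-\Lambda}$. We see $p^*$ only through independent documents. Real arithmetic, $\exp$, $\log$ and uniform random draws have unit cost.

(b) **Spare token.** The calibrated model may also emit a token $\bot\notin V$. Any reserved token that human text never contains will do, since removing it from $\hat p$ and renormalizing cannot raise any $\mathcal L_t$.

(c) **Margin.** A number $\gamma\in(0,1/2]$ is a *margin* if $\gamma\ell\le\mathcal L_t(p^*)$ and $\mathcal L_t(\hat p)\le(1-\gamma)\ell$ for all $t$. We do not assume a margin, but a known one improves the bounds.

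## 4 Calibration without a Spare Token

At a position where the base model is already correct, any change raises the loss. A model confined to $V$ may therefore have to reach the right entropy by finding a rare prefix.

**Proposition 4.1.** *Let $V=\{0,1\}$ and $T=20m$, with prompts uniform on $\{0,1\}^T$. Consider an algorithm that uses at most $N\ge1$ samples and queries in total, and outputs a model $\tilde p$ over $V$ whose next-token distribution is computed with at most $N$ queries. Suppose that for every $p^*$, and every $\hat p$ with next-token probabilities at least $1/10$, it achieves*

$$\mathcal L_t(\tilde p)\le\mathcal L_t(\hat p)\ \text{ for all }t,\qquad |\mathrm{EntCE}_0(\tilde p)|\le T/20$$

*with probability at least $2/3$. Then $N\ge 2^m/(6(m+2))$.*

The proof is in Appendix B.

## 5 Logarithmic Mean Scaling

### 5.1 The adjustment

For a distribution $p$, a score vector $\xi$ and $c\in\mathbb R$, let

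$$M^p_c(\xi)=\tfrac1c\log\mathbb E_p[e^{c\xi}],\qquad M_0^p(\xi)=\mathbb E_p[\xi].$$

This is nondecreasing in both $c$ and $\xi$. Sums over tokens always range over the support of $p$. Let $g(u)=(e^u-1)/u$, with $g(0)=1$; this is the logarithmic mean of $e^u$ and $1$ (Carlson, 1972). Put $u=c(\xi-M_c^p(\xi))$ and define two distributions:

$$Q(y)=\frac{p(y)g(u_y)}{\mathbb E_p[g(u)]},\qquad \pi(y)=p(y)e^{u_y}.\tag{1}$$

We generate from $Q$, whose mean score is exactly $M_c^p(\xi)$. The distribution $\pi$ is used for simulation.

Fix $\varepsilon\in(0,1)$, and let $\gamma$ be either $\varepsilon/4$ or a known margin. Set

$$h_t=(T-t)\ell,\qquad \lambda_t=\frac{2}{\gamma h_{t-1}+2},\qquad K=\frac2\gamma,\qquad \delta=\frac{\varepsilon}{10^6K^2}.$$

For $0\le t\le T$, the numbers $\lambda_t$ increase with $t$, and $\lambda_t\le1$ and $\lambda_th_t\le K$.

Step $t$ has three parameters: a direction $\sigma_t\in\{-,+\}$, a tilt $c_t$ with $0\le\sigma_tc_t\le\lambda_t$, and an exit probability $\kappa_t\in[0,1)$. Let $J_t=h_t$ if $\sigma_t=+$, and $J_t=0$ otherwise. For a function $G$ on prefixes and a prefix $z$ of length $t-1$, define

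$$\xi_y=-\log\hat p(y\mid z)+G(zy),\qquad \Phi G(z)=(1-\kappa_t)M_{c_t}^{\hat p(\cdot\mid z)}(\xi)+\kappa_tJ_t.\tag{2}$$

Let $F$ solve $F=\Phi F$, with $F=0$ at length $T$. Algorithm 2 computes bounds $G^-\le F\le G^+$.

The model $\tilde p$ acts as follows at step $t$. With probability $1-\kappa_t$ it samples from $Q$, formed from $\hat p(\cdot\mid z)$, the tilt $c_t$, and the scores (2) for $G=G^{\sigma_t}$. With probability $\kappa_t$ it *exits* by emitting $\bot$. After exiting at step $t$, it emits uniform tokens of $V$ if $\sigma_t=+$ and repeats $\bot$ otherwise. Its remaining entropy is then $J_t$.

### 5.2 Algorithm and guarantee

Put $\Delta=\varepsilon\ell/2$ and $\tau_t=\varepsilon h_t/2+2\ell+3$. For each direction $\sigma$, we search over $\theta=(c,\kappa)$ along the path of two line segments

$$(0,0)\longrightarrow(\sigma\lambda_t,0)\longrightarrow\Big(\sigma\lambda_t,\ \frac{h_0}{h_0+1}\Big).$$

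Let $p_\theta$ and $\Phi_\theta$ be the resulting step-$t$ distribution and operator. The *mismatch* is

$$\mathcal E^\sigma(\theta)=\sigma\Big(\mathcal L_t(p_\theta)+\mathcal L_{>t}(\tilde p)-\mathbb E[\Phi_\theta G^\sigma(Z_{t-1})]\Big).$$

We place a grid on the path, including its endpoints, so that $\mathcal E^\sigma$ varies by at most $\Delta/4$ on each cell.

---

**Algorithm 1** Logarithmic mean scaling

1. If no margin is supplied, estimate each $\mathcal L_t(\hat p)$ within $\varepsilon\ell/8$. Wherever the estimate exceeds $(1+\varepsilon/8)\ell$, replace step $t$ of $\hat p$ by the uniform distribution.
2. For $t=T,\dots,1$:
   - Using fresh documents, estimate $\mathcal E^+$ and $\mathcal E^-$ within $\Delta/4$ at all grid points. *Accept* a point if its estimate is at most $\tau_t+\Delta/2$.
   - If $(0,0)$ is accepted in both directions, set $c_t=\kappa_t=0$ and $\sigma_t=-$.
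   - Otherwise, let $\sigma_t$ be a direction in which it is rejected. Let $(c_t,\kappa_t)$ be the first accepted point on that path.

---

**Algorithm 2** Evaluating $G_j^\sigma(z)$ at a prefix $z$ of length $t$

1. If $t=T$, return $0$. If $j=0$, return $h_t$ for $\sigma=+$ and $0$ for $\sigma=-$.
2. Put $G=G_{j-1}^\sigma$. Run $N$ independent walks from $z$, using a stored random seed indexed by $(\sigma,j,t)$. At a prefix $z'$ of length $i<T$:
   - The walk ends *marked* with probability $1-e^{-r}$, where $r=\sigma\lambda_i(G-\Phi G)(z')$.
   - Failing that, it moves to $z'y$ with probability $(1-\kappa_{i+1})(\lambda_i/\lambda_{i+1})\pi(y)$, where $\pi$ is given by (1) and (2) at $z'$.
   - With the remaining probability, or on reaching length $T$, it ends unmarked.
3. Let $\hat\varphi$ be the fraction of marked walks, and put $\eta=\delta e^{-K}/(24T)$. Return
$$G(z)+\sigma\lambda_t^{-1}\log(1-\hat\varphi)+2\sigma\eta(T-t),$$
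clipped to $[0,h_t]$.

---

We use $G^\sigma=G_k^\sigma$, with $k$ and $N$ as in Lemma A.2. The seeds are stored with the model, so its next-token probabilities are deterministic and exactly computable. On the success event of the proof, every instruction above is well defined; elsewhere, any default may be used.

**Theorem 5.1.** *Let $\varepsilon,\zeta\in(0,1)$, and let $\gamma$ be $\varepsilon/4$ or a known margin. Let $n$ be an upper bound on $T$, $|V|$, $\Lambda$, the prompt length, $1/\varepsilon$ and $\log(1/\zeta)$. Algorithm 1 uses $\mathrm{poly}(n)$ human documents. With probability at least $1-\zeta$, its output satisfies*

$$\mathcal L_t(\tilde p)\le\mathcal L_t(\hat p)\qquad(1\le t\le T),$$

$$|\mathrm{EntCE}_s(\tilde p)|\le\big(\varepsilon(T-s)+2\big)\log|V|+C\gamma^{-2}\log(T-s+1)\qquad(0\le s<T),$$

*where $C$ is an absolute constant. Fitting the model and evaluating a next-token distribution each take time*

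$$\big(ne^{1/\gamma}\big)^{O(1/\gamma+\log\log(4/\varepsilon))}.$$

The theorem has three consequences.

(a) For any base model and fixed $\varepsilon$, the time is polynomial. The error per token is at most $2\varepsilon\log|V|$ once the continuation is longer than a threshold of order $\varepsilon^{-3}\log(2/\varepsilon)$.

(b) With a constant margin, taking $\varepsilon=1/(2T)$ gives *total* error $O(\log(T|V|))$ from every prefix length, in time $n^{O(\log\log n)}$.

(c) Accurate models rarely exit. Since $\mathcal L_t(\tilde p)\ge\mathcal L_t(p^*)-\log(1-\kappa_t)$, the exit probability $\kappa_t$ is at most the base model's excess loss $\mathcal L_t(\hat p)-\mathcal L_t(p^*)$.

The proof, in Appendix A, keeps the remaining human loss between the means of $G^-$ and $G^+$, up to $\tau_t$. When the loss leaves this interval, restoring it also lowers or preserves the loss at the current position. A martingale argument then shows that the entropy of $\tilde p$ is close to $G^-$.

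## 6 Conclusion

Given one spare token, a model can be calibrated from every prefix length, at no cost in log loss at any position, using only queries and samples. The result is theoretical. The running time is impractical, and we do not obtain a bound polynomial in $1/\varepsilon$. As in earlier work, calibration is an average over documents and does not certify the quality of an individual generation. We leave open whether a fully polynomial algorithm has the same guarantees.

## References

L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

K. Ahmed and S. Singh. Entropy-aligned decoding of LMs for better writing and reasoning. arXiv:2601.01714, 2026.

Anonymous. On the entropy calibration of language models. Manuscript under double-blind review.

J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.

M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, and Y. Zhang. Calibration, entropy rates, and memory in language models. *ICML*, 2020.

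S. Cao, G. Valiant, and P. Liang. On the entropy calibration of language models. *NeurIPS*, 2025. arXiv:2511.11966.

B. C. Carlson. The logarithmic mean. *American Mathematical Monthly*, 79, 1972.

D. A. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18, 1972.

M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 4, 1979.

Y. Uffenheimer and O. Weinstein. Efficient calibration via rejection sampling. arXiv:2612.33043, 2026.

## A Proofs

By Hoeffding's inequality, the estimates in line 1 of Algorithm 1 are accurate with probability at least $1-\zeta/3$, using $\mathrm{poly}(n)$ documents. That line then replaces only steps whose loss exceeds $\ell$, so it raises no $\mathcal L_t$. We continue to call the resulting model $\hat p$, and we enlarge $\Lambda$ to $\ell$ if necessary. For either choice of $\gamma$, we now have

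$$(\gamma-\varepsilon/2)\ell\le\mathcal L_t(p^*),\qquad \mathcal L_t(\hat p)\le(1-\gamma+\varepsilon/2)\ell\qquad\text{for all }t.\tag{3}$$

We state four lemmas, deduce the theorem, and then prove the lemmas. The first concerns a single step.

**Lemma A.1.** *The distributions in (1) satisfy:*

1. $\mathbb E_Q[\xi]=M_c^p(\xi)$;
2. $\log(Q(y)/p(y))\ge u_y/2$ *for all $y$;*
3. $\mathrm{KL}(Q\|p)=\mathrm{KL}(Q\|\pi)\le\mathbb E_Q[\min(u^2,|u|)]$.

The second describes the output of Algorithm 2.

**Lemma A.2.** *There are $k=O(K+\log\log(1/\delta))$ and $N=\mathrm{poly}(n,e^K,1/\delta)$ such that, with probability at least $1-\zeta/3$, every prefix of every length $t<T$ satisfies*

$$0\le G^-\le\Phi G^-\le F\le\Phi G^+\le G^+\le h_t,\qquad G^+-G^-\le2\delta/\lambda_t.\tag{4}$$

*This holds even though the parameters of each step $t$ depend on the seeds for lengths at least $t$.*

The last two lemmas relate these bounds to the loss and to the entropy.

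**Lemma A.3.** *The grids and samples in line 2 of Algorithm 1 can have size $\mathrm{poly}(n)$, with all estimates accurate with probability at least $1-\zeta/3$. If they are accurate and (4) holds, then every search finds an accepted point, $\mathcal L_t(\tilde p)\le\mathcal L_t(\hat p)$ for all $t$, and*

$$\sigma\big(\mathcal L_{>t}(\tilde p)-\mathbb E[G^\sigma(Z_t)]\big)\le\tau_t\qquad(0\le t\le T,\ \sigma=\pm).\tag{5}$$

**Lemma A.4.** *If (4) holds, then every prefix $z$ of length $s<T$ satisfies*

$$|H_{\tilde p}(z)-G^-(z)|\le\varepsilon h_s/4+O\big(K^2\log(T-s+1)\big).$$

*Proof of Theorem 5.1.* The three success events hold together with probability at least $1-\zeta$. Lemma A.3 gives the loss and sample bounds. At length $s<T$, (4) gives

$$G^+-G^-\le\delta(\gamma h_{s-1}+2)\le\varepsilon h_s/4+1.$$

By (5), $|\mathcal L_{>s}(\tilde p)-\mathbb E[G^-(Z_s)]|\le\tau_s+\varepsilon h_s/4+1$. Adding the bound of Lemma A.4 proves the calibration guarantee.

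One evaluation of $G_j^\sigma$ makes $O(NT|V|)$ evaluations of $G_{j-1}^\sigma$, so $G^\sigma$ costs $(NT|V|)^{O(k)}$. Fitting the model and evaluating $\tilde p$ each need $\mathrm{poly}(n)$ evaluations of $G^\pm$. Substituting $k$, $N$ and $\delta$ gives the stated time. $\square$

*Proof of Lemma A.1.* The case $c=0$ is immediate. Otherwise $\mathbb E_p[e^u]=1$, so $\mathbb E_p[ug(u)]=0$, which proves part 1. Since $g(u)=\int_0^1e^{vu}\,dv$, convexity gives $e^{u/2}\le g(u)\le(1+e^u)/2$. The upper bound shows that $\mathbb E_p[g(u)]\le1$, and the lower bound then proves part 2.

The two divergences in part 3 differ by $\mathbb E_Q[u]=0$. With $v=u/2$, we have $g(u)=e^v\sinh(v)/v$ and $1/g(u)=v\coth v-v$. Hence $1/\mathbb E_p[g]=\mathbb E_Q[1/g]=\mathbb E_Q[v\coth v]$, and

$$\mathrm{KL}(Q\|p)=\mathbb E_Q\log\frac{\sinh v}{v}+\log\mathbb E_Q[v\coth v]\le\mathbb E_Q\Big[\log\frac{\sinh v}{v}+(v\coth v-1)\Big].$$

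Each of the two summands in the bracket is at most $\min(v^2,|v|)$. $\square$

*Proof of Lemma A.2.* The operator $\Phi$ is monotone, and adding a constant $b$ at length $t$ changes its value at length $t-1$ by $(1-\kappa_t)b$. Call $G$ a *$\sigma$-solution* if it vanishes at length $T$ and $\sigma(G-\Phi G)\ge0$. By backward induction, such a $G$ satisfies $\sigma G\ge\sigma\Phi G\ge\sigma F$.

The zero function is a $(-)$-solution. The function $h_t$ is a $(+)$-solution, because $c_t\le1$ and $M_1(\xi)=\log\sum_ye^{G(zy)}$. In particular $0\le F\le h_t$. Below, $\lambda$ denotes the function equal to $\lambda_t$ at length $t$.

**Linearization.** Fix $G$. At a prefix $z$ of length $t-1$, put

$$\beta=(1-\kappa_t)\lambda_{t-1}/\lambda_t\le1,\qquad Pf(z)=\beta\sum_y\pi(y)f(zy).$$

For any function $f$, the definitions give

$$\big(\Phi(G+f)-\Phi G\big)(z)=(1-\kappa_t)M^\pi_{c_t}(f),\tag{6}$$

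where $f$ on the right is evaluated at the children of $z$. For either sign $\omega$, we have $\omega M^\pi_{c_t}(f)\le M^\pi_{\lambda_t}(\omega f)$. Using $x^\beta\le1+\beta(x-1)$, we obtain

$$\exp\big(\omega\lambda(\Phi(G+f)-\Phi G)\big)\le1+P(e^{\omega\lambda f}-1).\tag{7}$$

**An exact update.** Let $G$ be a $\sigma$-solution with values in $[0,h_t]$, and put $r=\sigma\lambda(G-\Phi G)\ge0$. The probability $\varphi$ that a walk is marked vanishes at length $T$ and satisfies

$$\varphi=1-e^{-r}+e^{-r}P\varphi.\tag{8}$$

By induction $0\le\varphi<1$. Define $G'=G+\sigma\lambda^{-1}\log(1-\varphi)$. Applying (7) with $f=G'-G$ and $\omega=\sigma$ gives

$$e^{\sigma\lambda(\Phi G'-\Phi G)}\le1-P\varphi=e^r(1-\varphi)=e^{\sigma\lambda(G'-\Phi G)}.$$

So $G'$ is a $\sigma$-solution. It lies between $G$ and $F$, which implies $1-\varphi\ge e^{-K}$.

Measure the error of $G$ by $w=e^{\sigma\lambda(G-F)}-1\ge0$, and suppose $w\le m$ everywhere. Applying (7) with $f=F-G$ and $\omega=-\sigma$ gives $1+w\le e^r(1+Pw)$. Therefore

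$$w=e^{-2r}w+(1-e^{-2r})w\le e^{-r}Pw+(1+2m)(1-e^{-r}).$$

Comparing this with (8), backward induction yields $w\le(1+2m)\varphi$. The error of $G'$ is thus

$$(1+w)(1-\varphi)-1\le\frac{w(2m-w)}{1+2m}\le\frac{m^2}{1+2m}.\tag{9}$$

**A sampled update.** Suppose $|\hat\varphi-\varphi|\le\eta\lambda_0e^{-K}/2$ everywhere. Then replacing $\varphi$ by $\hat\varphi$ changes $G'$ by at most $\eta$. Let $G''$ be the output of Algorithm 2 before clipping. The quantity $\sigma(G''-G')$ is at least $\eta(2(T-t)-1)$ at length $t<T$, and at most that number at length $t+1$. Hence $G''$ is a $\sigma$-solution.

Clipping takes the minimum of two $(+)$-solutions or the maximum of two $(-)$-solutions, so it preserves this property and cannot increase the error. Also $|G''-G'|\le3\eta T$ and $e^K(e^{3\eta T}-1)\le\delta/4$. By (9), the error of $G_j^\sigma$ is at most $m_j$, where

$$m_0=e^K-1,\qquad m_{j+1}=\frac{m_j^2}{1+2m_j}+\frac\delta4.$$

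While $m_j\ge\delta$ we have $m_{j+1}\le3m_j/4$, so $m_j\le1/4$ after $O(K)$ rounds. Since $m_{j+1}\le\max(2m_j^2,\delta/2)$, a further $O(\log\log(1/\delta))$ rounds give $m_k\le\delta$. Then $\lambda|G^\sigma-F|\le\delta$, which proves (4).

**Accuracy of the samples.** Reveal the seeds in order of decreasing $t$ and then increasing $j$, interleaved with the choices of Algorithm 1. The argument above applies unchanged to any final range of lengths. When seed $(\sigma,j,t)$ is revealed, the parameters of steps after $t$ are fixed, as is $G_{j-1}^\sigma$ at lengths at least $t$. So, provided no earlier estimate has failed, $\hat\varphi(z)$ is an average of $N$ independent Bernoulli variables with mean $\varphi(z)$. There are $\exp(\mathrm{poly}(n))$ prefixes. Hoeffding's inequality and a union bound over prefixes and seeds give the required accuracy with the stated $N$. $\square$

*Proof of Lemma A.3.* All scores lie in $[0,b]$, where $b=\Lambda+h_0$. Thus $|\partial_cM_c|\le b^2$ and $|\partial_cu_y|\le b$. Since $\log g$ is $1$-Lipschitz, $\log Q(y)$ is $2b$-Lipschitz in $c$. On the search path, $\log(1-\kappa)$ is $(h_0+1)$-Lipschitz. So $\mathcal E^\sigma$ is the mean of a function of one document whose size and Lipschitz constant are $\mathrm{poly}(n)$. This gives the grid size, and Hoeffding's inequality gives the sample size.

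We prove the remaining claims by backward induction. Inequality (5) holds at $T$. Suppose it holds at $t$ and that no loss after position $t$ has increased. If $(0,0)$ is accepted in both directions, then the loss at $t$ is unchanged and $\mathcal E^\pm(0,0)\le\tau_t+\Delta=\tau_{t-1}$. Since $\sigma G^\sigma\ge\sigma\Phi G^\sigma$, this gives (5) at $t-1$.

Otherwise, put $\sigma=\sigma_t$ and define, along the path,

$$\Gamma=\mathcal L_t(\hat p)-\mathcal L_t(p_\theta),\qquad \bar F=\mathbb E[\Phi_\theta G^\sigma(Z_{t-1})],\qquad R=\sigma(J_t-\bar F).$$

**Claim.** *On any initial segment of the path where $\mathcal E^\sigma\ge\tau_t$, we have $\Gamma\ge0$ and $R\ge2/\lambda_t$.*

Let $\bar\xi=\mathcal L_t(\hat p)+\mathbb E[G^\sigma(Z_t)]$ be the mean score of the human token. Subtracting (5) from $\mathcal E^\sigma\ge\tau_t$ gives $\sigma(\bar\xi-\bar F)\ge\sigma\Gamma$. By (2), the mean of $M_c(\xi)$ over human prefixes is $\bar F-\frac{\kappa}{1-\kappa}(J_t-\bar F)$. Part 2 of Lemma A.1 now gives

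$$\Gamma\ge\log(1-\kappa)+\frac c2(\bar\xi-\bar F)+\frac{|c|}{2}\cdot\frac{\kappa R}{1-\kappa}.$$

Using $\log(1-\kappa)\ge-\kappa/(1-\kappa)$, we obtain

$$\Big(1-\frac c2\Big)\Gamma\ge\frac{\kappa}{1-\kappa}\Big(\frac{|c|R}{2}-1\Big).$$

On the path, either $\kappa=0$ or $|c|=\lambda_t$. Hence $R\ge2/\lambda_t=\gamma h_{t-1}+2$ implies $\Gamma\ge0$. We check this condition in each direction.

- Suppose $\sigma=-$. Every model's loss at each position is at least that of $p^*$. So $\mathcal E^-\ge\tau_t$ and (3) give
$$R=\bar F\ge(\gamma-\varepsilon/2)h_{t-1}+\tau_t\ge\gamma h_{t-1}+2.$$
- Suppose $\sigma=+$. Then $\mathcal E^+\ge\tau_t$, (3) and the induction hypothesis give
$$R=h_t-\bar F\ge h_t-(1-\gamma+\varepsilon/2)h_{t-1}+\Gamma+\tau_t\ge\gamma h_{t-1}+3+\Gamma.$$
Thus $\Gamma\ge-1$ implies $\Gamma\ge0$. Since $\Gamma$ is continuous and starts at $0$, it stays nonnegative on the segment.

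This proves the claim.

At a rejected grid point $\mathcal E^\sigma>\tau_t+\Delta/4$, so $\mathcal E^\sigma\ge\tau_t$ on the whole closed cell that follows. At the end of the path, $R\le(1-\kappa)h_0<1$, which is incompatible with the conclusion of the claim. So some grid point is accepted. At the first one, $\Gamma\ge0$ and $\tau_t\le\mathcal E^\sigma\le\tau_{t-1}$.

The upper bound on $\mathcal E^\sigma$, together with $\sigma G^\sigma\ge\sigma\Phi G^\sigma$, gives (5) at $t-1$ for $\sigma$. The lower bound, together with $\sigma G^{-\sigma}\le\sigma\Phi G^\sigma$, gives it for $-\sigma$. $\square$

*Proof of Lemma A.4.* Generate from $\tilde p$, starting at $z$. Let $\mathbb E_t$ and $\mathrm{Var}_t$ condition on the history before step $t$. Define a cost $S_t$ and values $U_t^\pm$ as follows.

- Before the exit, $S_t$ is $-\log\hat p$ of the emitted token, and $U_t^\pm$ is $G^\pm$ at the resulting prefix. Initially $U_s^\pm=G^\pm(z)$.
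- At the exit step, $S_t=0$ and $U_t^\pm=J_t$.
- Afterwards, $(S_t,U_t^\pm)=(\ell,h_t)$ if the model emits uniform tokens, and $(0,0)$ if it repeats $\bot$.

Put

$$A_t^\pm=\mathbb E_t[S_t+U_t^\pm]-U_{t-1}^\pm,\qquad D_t=(1-\kappa_t)\mathrm{KL}(Q\|\hat p),$$

where the divergence is taken at the current prefix. After the exit step, $A_t^\pm=0$, and we set $D_t=0$. The exit probabilities do not depend on the prefix. So expanding $-\log\tilde p$ and telescoping gives

$$H_{\tilde p}(z)=G^-(z)+\sum_{t>s}\mathbb E[A_t^-]-\sum_{t>s}\mathbb E[D_t]+H(\text{exit time}).\tag{10}$$

Counting "never" as an exit time, the last term is at most $\log(T-s+1)$.

We bound the sums on each window $W=\{t>s:2^j\le T-t+1<2^{j+1}\}$. Put $B=2^{j+1}\ell$. For $t\in W$ we have $|c_t|\le2K/B$. By (4), for $i\in\{t-1,t\}$,

$$U_i^\pm\in[0,B],\qquad f_i:=\frac{U_i^+-U_i^-}{3\delta B}\in[0,1].$$

Write $\langle x\rangle=\sum_{t\in W}\mathbb E[x_t]$ and $\mathcal A=\max_\pm\langle|A^\pm|\rangle/B$. For any adapted process $x_t\in[0,1]$, telescoping $x_t^2$ gives

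$$\langle\mathrm{Var}_t\,x_t\rangle\le1+2\langle|\mathbb E_tx_t-x_{t-1}|\rangle.\tag{11}$$

**Bounding the drift by the divergence.** Consider a step that begins before the exit, and put $\sigma=\sigma_t$. Let $Q$ and $\pi$ be formed from $G^\sigma$. Obtain $\bar Q$ and $\bar\pi$ by scaling them by $1-\kappa_t$ and placing mass $\kappa_t$ on $\bot$. Then $\bar Q$ is the law of the next token, and $\mathrm{KL}(\bar Q\|\bar\pi)=D_t$ by Lemma A.1. Part 1 of that lemma gives $A_t^\sigma=\Phi G^\sigma-G^\sigma$ at the current prefix. By (4) and (6),

$$U_{t-1}^+-U_{t-1}^-\ \ge\ |A_t^\sigma|+\Phi G^+-\Phi G^-\ =\ |A_t^\sigma|+(1-\kappa_t)M^\pi_{-|c_t|}(U_t^+-U_t^-).$$

The gap vanishes on $\bot$, so concavity of the logarithm shows that the last term is at least $M^{\bar\pi}_{-|c_t|}(U_t^+-U_t^-)$. Put $\mu=1/100$, and note that $3\delta B|c_t|\le\mu$. Define

$$a_t=f_{t-1}-M^{\bar\pi}_{-\mu}(f_t),\qquad b_t=\mathbb E_tf_t-M^{\bar\pi}_{-\mu}(f_t),\qquad v_t=\mathrm{Var}_tf_t,$$

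all taken to be zero after the exit step. We have shown that $a_t\ge|A_t^\sigma|/(3\delta B)$. Moreover,

$$b_t-a_t=\mathbb E_tf_t-f_{t-1}=\frac{A_t^+-A_t^-}{3\delta B}.$$

These two facts, telescoping, and (11) give

$$|A_t^\pm|\le3\delta B(2a_t+|b_t|),\qquad\langle a\rangle\le1+\langle|b|\rangle,\qquad\langle v\rangle\le3+4\langle|b|\rangle.\tag{12}$$

To bound $b_t$, let $\bar f=f_t-\mathbb E_tf_t\in[-1,1]$, so that $b_t=-M^{\bar\pi}_{-\mu}(\bar f)$. The Hellinger bound $\sum(\sqrt{\bar\pi}-\sqrt{\bar Q})^2\le D_t$ and Cauchy–Schwarz give

$$|\mathbb E_{\bar\pi}\bar f|\le2\sqrt{v_tD_t}+D_t,\qquad\mathbb E_{\bar\pi}\bar f^2\le2v_t+2D_t.$$

By Jensen's inequality and $e^x\le1+x+x^2$ for $|x|\le1$, the quantity $M^{\bar\pi}_{-\mu}(\bar f)$ is within $\mu\mathbb E_{\bar\pi}\bar f^2$ of $\mathbb E_{\bar\pi}\bar f$. Using $2\sqrt{v_tD_t}\le v_t/20+20D_t$, we get $|b_t|\le v_t/8+22D_t$. With (12), this yields $\langle|b|\rangle\le1+44\langle D\rangle$, and then

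$$\mathcal A\le400\delta(1+\langle D\rangle).\tag{13}$$

**Bounding the divergence by the drift.** Telescoping gives $\langle S\rangle\le B(1+\mathcal A)$. Applying (11) to $U^\pm/B$ then gives $\langle\mathrm{Var}_tU_t^\pm\rangle\le B^2(3+4\mathcal A)$. By part 1 of Lemma A.1,

$$u=c_t(S_t-\mathbb E_QS_t)+c_t(U_t^\sigma-\mathbb E_QU_t^\sigma).$$

For real $x$ and $x'$, we have $\min((x+x')^2,|x+x'|)\le2|x|+2x'^2$, as one sees by treating $|x|\le1$ and $|x|>1$ separately. Also $S_t\ge0$ and $(1-\kappa_t)\mathrm{Var}_Q\le\mathrm{Var}_t$. Part 3 of Lemma A.1 therefore gives

$$D_t\le4|c_t|\,\mathbb E_tS_t+2c_t^2\,\mathrm{Var}_tU_t^\sigma.$$

Summing over the window,

$$\langle D\rangle\le8K(1+\mathcal A)+16K^2(3+4\mathcal A)\le72K^2(1+\mathcal A).\tag{14}$$

**Combining the bounds.** Since $\delta K^2=10^{-6}\varepsilon$, inequalities (13) and (14) imply $\langle D\rangle\le145K^2$ and $\mathcal A\le\varepsilon/16$. There are at most $1+\log_2(T-s)$ nonempty windows, and their values of $B$ sum to at most $4h_s$. Substituting into (10) proves the lemma. $\square$

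## B Proof of the Lower Bound

*Proof of Proposition 4.1.* For each prompt $x$, draw an independent uniform string $w_x\in\{0,1\}^m$. Under $\hat p$, the first $m$ tokens are uniform. The remaining tokens are independent, with law Bernoulli$(1/10)$ if the first $m$ equal $w_x$ and Bernoulli$(1/2)$ otherwise. Under $p^*$, the first $m$ tokens are set to $w_x$ with probability $1/2$ and are uniform otherwise. At later positions, $p^*$ agrees with $\hat p$.

Suppose the algorithm succeeds. Every prefix has positive probability under $p^*$, and $\mathcal L_t(\hat p)=\mathcal L_t(p^*)$ for $t>m$. The loss guarantee therefore forces $\tilde p=\hat p$ at those positions. Let $\rho$ be the probability that $\tilde p$ begins its response with $w_X$. The entropies of the two Bernoulli laws differ by more than $0.368$, and the loss of $\tilde p$ on the first $m$ positions is at most $m\log2$. If $\rho\le1/4$, then

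$$-\mathrm{EntCE}_0(\tilde p)\ge19m\cdot0.368\cdot\tfrac14-m\log2>m=T/20,$$

a contradiction. So success implies $\rho>1/4$. Averaging over the hidden strings and the algorithm gives $\mathbb E[\rho]\ge1/6$.

On the other hand, a fresh prompt $X$ appeared in a sample or query during fitting with probability at most $N2^{-T}$. If it did not, then $w_X$ is uniform given the fitting transcript. Generating $m$ tokens makes at most $mN$ queries. Every query with prompt $X$ returns the uniform distribution until some query has a response beginning with $w_X$, and queries with other prompts reveal nothing about $w_X$. So the probability that a query or the output finds $w_X$ is at most $(mN+1)2^{-m}$. Hence

$$\tfrac16\le\mathbb E[\rho]\le N2^{-T}+(mN+1)2^{-m}\le(m+2)N2^{-m}.\qquad\square$$
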